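# Sharp non parametric bounds for recurrent and nearly recurrent random walks in random environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random walk on $\mathbb Z$, in an i.i.d. environment with cumulative distribution function (c.d.f.) $F$, is observed until it hits $n$. We ask how close an estimator can come to the empirical c.d.f. of the $n$ sites crossed, which one would use if the environment were visible. We assume that the log-odds of a step have a variance bounded below and a bounded exponential moment. For a recurrent walk with Hölder $F$, the smallest expected sup-norm distance is of order $n^{-3/4}$. We find the exact constant, and an estimator that attains it without knowing $F$. For Hölder $F$ and a small Kesten–Kozlov–Spitzer exponent $\kappa$, the order is $n^{-3/4}+\sqrt{\kappa/n}$. We also determine how much regularity the recurrent case requires. Over the class with modulus of continuity $w$, $F$ can be estimated at rate $n^{-1/2}$ if and only if $w(\delta)=O(1/\log(1/\delta))$, and a Dvoretzky–Kiefer–Wolfowitz inequality then holds. This removes the logarithm from the recurrent bound of Diel and Lerasle and replaces their Hölder assumption by the weakest possible modulus.

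**Keywords and phrases:** random walk in random environment, Sinai's walk, lower bounds, empirical distribution function.

## 1 Introduction

The behavior of one-dimensional random walks in random environment was described by Solomon [17], by Kesten, Kozlov and Spitzer [13] and by Sinai [16]. The statistical problem is to recover the law $\nu$ of the environment from one trajectory. Adelman and Enriquez [1] estimated its moments. Maximum likelihood was then studied in parametric models, see [5] for ballistic walks and [6] for recurrent walks with finitely supported $\nu$.

Diel and Lerasle [8] obtained non parametric rates for the c.d.f. $F$ of $\nu$ when the walk is observed until it hits $n$. For $\gamma$-Hölder $F$, $\gamma\le2$, their sup-norm bound is $(\log n/n)^{\gamma/(2\gamma+4\kappa)}$ in the transient case and $\log n/\sqrt n$ in the recurrent case. Their method was extended to densities in [12] and to trees in [3]. We know of no published improvement of the recurrent bound, and of no published lower bound.

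Their benchmark is the ideal estimator $F_n$, the empirical c.d.f. of the unobserved environment on $\{0,\dots,n-1\}$. They explain their recurrent rate by the ability of the walk to learn this environment. They also observe that some of their moment estimators approach the ideal variance as $\kappa\to0$. Related ideas appear in [2], where the potential is estimated at heavily visited sites, and in the concluding remarks of [6, Section 2], which mention the consistency of the empirical law of the observed jump frequencies.

In this paper, we determine how far the comparison with $F_n$ can be pushed, under the moment assumption $(\mathbf H_A)$ below.

For a recurrent walk with Hölder $F$, the ideal estimator can be reproduced up to an error of order $n^{-3/4}$, which is much smaller than its own error. No estimator does better, even one that knows $\nu$, and our upper and lower bounds agree in the constant. The exponent comes from the roughly $\sqrt n$ sites visited only a few times. Their contribution to $nF_n$ has fluctuations of order $n^{1/4}$ that the trajectory does not reveal.

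For Hölder $F$ and small $\kappa$, the optimal error is of order $n^{-3/4}+\sqrt{\kappa/n}$. Finally, in the recurrent case we bound the minimax deviations for $F$ from both sides, for an arbitrary modulus of continuity. The rate $n^{-1/2}$ is attainable exactly down to log-Hölder continuity. We do not address the optimal rates for large $\kappa$.

Section 2 states the results. Section 3 gives the estimates on the number of visits to the sites. Section 4 constructs the estimators, and Section 5 contains the proofs.

## 2 Setting

Let $(\omega_x)_{x\in\mathbb Z}$ be i.i.d. with law $\nu$ on $(0,1)$. Given $\omega$, the walk $S$ starts at $0$ and moves from $x$ to $x+1$ with probability $\omega_x$, and to $x-1$ otherwise. We write $\mathbb P_\omega$ for this quenched law and $\mathbb P=\mathbb P^\nu$ for the annealed law. Put $\rho_x=(1-\omega_x)/\omega_x$. We fix $A\ge6$ and assume throughout that
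$$
d:=-\mathbb E[\log\rho_0]\ge0,\qquad \sigma^2:=\operatorname{Var}(\log\rho_0)\ge 1/A,\qquad \mathbb E\big[e^{|\log\rho_0|/A}\big]\le A. \tag{$\mathbf H_A$}
$$
Every law covered by the main theorem of [8] satisfies this for some $A$. The walk is recurrent if $d=0$ and transient to the right if $d>0$, so the hitting time $T_n$ of $n$ is finite. An *estimator* is any function of $S_{[0,T_n]}$, and $\inf_G$ denotes the infimum over all estimators. We write $\|\cdot\|$ for the sup norm on $[0,1]$, and
$$
F_n(u)=\frac1n\sum_{x=0}^{n-1}\mathbf 1\{\omega_x\le u\}.
$$

A *modulus* is a non-decreasing function $w$ on $(0,1]$ such that $w(0+)=0$, $w(1)\ge4$ and $w(\delta)/\delta$ is non-increasing. We say that $F$ has modulus $w$ if $|F(u)-F(v)|\le w(|u-v|)$ for $u\ne v$. Let $\mathcal R(w)$ be the set of laws satisfying $(\mathbf H_A)$ with $d=0$ whose c.d.f. has modulus $w$. We use in particular
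$$
w_s(\delta)=L\big(1+s^{-1}\log(1/\delta)\big)^{-s},\qquad s>0,\ L\ge4.
$$
For any $s$, a Hölder c.d.f. has modulus $w_s$ for some $L$.

To describe the limit, define
$$
K(i,l)=\binom{i+l}{l}\int a^{i+1}(1-a)^l\,\nu(\mathrm da),\qquad g(i)=\sum_{l>i}\frac{\mathbb E[\omega_0^l]}{l},
$$
$$
\Pi_{r,l}(u)=\frac{\int_{(0,u]}a^r(1-a)^l\,\nu(\mathrm da)}{\int a^r(1-a)^l\,\nu(\mathrm da)}.
$$
When $d=0$, the kernel $K$ has a unique invariant measure $\mu$ with $\sum_i\mu(i)g(i)=1$ (Lemma 5). Let $\mathbb G_\nu$ be a centered Gaussian process with covariance
$$
\Gamma_\nu(u,v)=\sum_{i,l\ge0}\mu(i)K(i,l)\big(\Pi_{i+1,l}(u\wedge v)-\Pi_{i+1,l}(u)\Pi_{i+1,l}(v)\big),
$$
and let $\mathcal N$ be an independent standard normal variable. The convergence of this series is part of the next theorem.

**Theorem 1.** *There is an estimator $\widehat G_n$, not depending on $A$, $s$ or $L$, with the following properties.*

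*(i) For every $s>0$, there are $c,C>0$ depending on $A,s,L$ such that, for large $n$,*
$$
c\big(n^{-3/4}+n^{-s/2}\big)\le\inf_G\sup_{\nu\in\mathcal R(w_s)}\mathbb E\|G-F_n\|\le\sup_{\nu\in\mathcal R(w_s)}\mathbb E\|\widehat G_n-F_n\|\le C\big(n^{-3/4}+n^{-s/2}\big).
$$

*(ii) Let $s>3/2$ and $\nu\in\mathcal R(w_s)$. Then $\Gamma_\nu$ is finite, and $n^{3/4}(\widehat G_n-F_n)$ converges in law, for the sup norm, to $\sqrt{\sigma|\mathcal N|}\,\mathbb G_\nu$. Moreover,*
$$
\lim_n n^{3/4}\inf_G\mathbb E\|G-F_n\|=\lim_n n^{3/4}\,\mathbb E\|\widehat G_n-F_n\|=\mathbb E\sqrt{\sigma|\mathcal N|}\ \mathbb E\|\mathbb G_\nu\|\in(0,\infty).
$$

In (ii) the law $\nu$ is fixed, so the infimum includes estimators that know it. The same is true in the first part of the next result.

**Theorem 2.** *(i) There is $c>0$, depending only on $A$, such that for every $\nu$ satisfying $(\mathbf H_A)$ and every $n\ge1$,*
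$$
\inf_G\mathbb E\|G-F_n\|\ge c\big(n^{-3/4}+\sqrt{d/n}\big).
$$

*(ii) Let $\gamma\in(0,1]$ and $L\ge4$. There are $d_0(A,\gamma)>0$, $C(A,\gamma,L)$ and an estimator $\widehat G_n^\gamma$, depending only on $\gamma$, such that*
$$
\mathbb E\|\widehat G^\gamma_n-F_n\|\le C\big(n^{-3/4}+\sqrt{d/n}\big)
$$
*whenever $(\mathbf H_A)$ holds, $d\le d_0$ and $F$ has modulus $L\delta^\gamma$.*

The last theorem concerns $F$ itself. Put
$$
r_n(z,a)=\sqrt{z/n}+\min\big\{1,\,w\big(e^{-a\sqrt{n/z}}\big)\big\}.
$$

**Theorem 3.** *There are an estimator $\widetilde F_n$, not depending on $A$ or $w$, and constants $c,C>0$ depending only on $A$, such that for every modulus $w$ and all $1\le z\le n$,*
$$
\sup_{\nu\in\mathcal R(w)}\mathbb P\big(\|\widetilde F_n-F\|>C\,r_n(z,c)\big)\le e^{-z},
$$
$$
\inf_G\sup_{\nu\in\mathcal R(w)}\mathbb P\big(\|G-F\|\ge c\,r_n(z,C)\big)\ge c\,e^{-z}.
$$
*Consequently, the following are equivalent:*

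*(a) $w(\delta)=O(1/\log(1/\delta))$ as $\delta\to0$;*

*(b) for some $c',C'>0$, $\sup_{\nu\in\mathcal R(w)}\mathbb P(\|\widetilde F_n-F\|>\epsilon)\le C'e^{-c'n\epsilon^2}$ for all $n$ and $\epsilon>0$;*

*(c) $\inf_G\sup_{\nu\in\mathcal R(w)}\mathbb E\|G-F\|=O(n^{-1/2})$.*

**Remark 1.** For $\nu\in\mathcal R(w_s)$ with $s>1$, Theorem 1 gives $\sqrt n\,\mathbb E\|\widehat G_n-F_n\|\to0$. Hence $\sqrt n\|\widehat G_n-F\|$ converges to the Kolmogorov distribution, and the usual Kolmogorov–Smirnov tests and bands are asymptotically valid.

**Remark 2.** Recall that $\kappa>0$ solves $\mathbb E[\rho_0^\kappa]=1$. Under $(\mathbf H_A)$, a Taylor expansion shows that $\kappa$ exists for small $d>0$ and that $\kappa\sim2d/\sigma^2$ as $d\to0$. The two terms in Theorem 2 therefore cross at $\kappa\asymp n^{-1/2}$. In the setting of Theorem 2(ii), the risk of $\widehat G_n^\gamma$ for $F$ is $1+O(\sqrt\kappa+n^{-1/4})$ times that of $F_n$.

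**Remark 3.** If $\nu$ is uniform on $(0,1)$, then $\sigma^2=\pi^2/3$, $g(i)=1/(i+1)$ and $K(i,l)=\frac{i+1}{(i+l+1)(i+l+2)}$. The chain is reversible, with $\mu(i)=6/(\pi^2(i+1))$, and $\Pi_{i+1,l}$ is the c.d.f. of the Beta$(i+2,l+1)$ law.

## 3 Number of visits to the sites

We construct the walk from i.i.d. *stacks* $\zeta_k=(\xi_k,\varepsilon_{k,1},\varepsilon_{k,2},\dots)$, $k\ge1$. Here $\xi_k$ has law $\nu$ and, given $\xi_k$, the $\varepsilon_{k,m}$ are i.i.d. Bernoulli$(\xi_k)$. Set $\omega_{n-k}=\xi_k$, and let the $m$-th departure from $n-k$ be to the right when $\varepsilon_{k,m}=1$.

Put $Z_0=0$ and $R_k=Z_{k-1}+1$, and let $Z_k$ be the number of zeros before the $R_k$-th one in stack $k$. For $k\le n$, $R_k$ and $Z_k$ are the numbers of right and left steps from $n-k$ before $T_n$. The sequence $(Z_k)$ is the branching process of [13], a Markov chain with kernel $K$.

We use three facts.

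*Geometric marginals.* Let $\eta_k=\log((1-\xi_k)/\xi_k)$, $W_0=1$ and $W_k=1+e^{\eta_k}W_{k-1}$. By induction (see also [5]),
$$
\mathbb P(Z_k\ge i\mid\xi)=(1-1/W_k)^i. \tag{1}
$$

*Restarting.* For a given stack, $Z_k$ is non-decreasing in $Z_{k-1}$. Resetting the chain to $0$ every $B$ steps can therefore only decrease the $R_k$, and it produces i.i.d. blocks.

*Conditional law of the environment.* The quenched probability of a path is a product over sites. Hence, given $\mathcal S=\sigma(S_{[0,T_n]})$, the variables $\xi_1,\dots,\xi_n$ are independent, and $\xi_k$ has c.d.f. $\Pi_{R_k,Z_k}$.

Set
$$
v_n=\sqrt n+nd,\qquad \Lambda(H)=\#\{k\le n:R_k<e^H\}.
$$

**Lemma 4.** *For $H\ge1$, $\mathbb E\Lambda(H)\le CHv_n$. If $d=0$, then also $\mathbb P(\Lambda(H)>n/2)\le Ce^{-cn/H^2}$. The constants depend only on $A$.*

**Lemma 5.** *(i) There is a sequence $e_r\to0$, depending only on $A$, such that*
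$$
\sum_{k=0}^{n-1}\mathbb E[g(Z_k)]=\mathbb E[\log W_n]+nd,\qquad \sum_{k=0}^{n-1}\mathbb E\big[g(Z_k)\mathbf 1\{Z_k\ge r\}\big]\le e_rv_n .
$$

*(ii) If $d=0$, the chain is recurrent and its invariant measure $\mu$ can be normalized by $\sum_i\mu(i)g(i)=1$. Then*
$$
\sum_{k=0}^{n-1}\mathbb P(Z_k=i)\sim\sigma\sqrt{2n/\pi}\,\mu(i),
$$
*and $\ell_n=\#\{0\le k<n:Z_k=0\}/\mu(0)$ satisfies $\ell_n/\sqrt n\to\sigma|\mathcal N|$ in law.*

The order $n^{-1/2}$ of $\mathbb P(Z_n=0)=\mathbb E[1/W_n]$ is classical, see [14] and [10, Lemma 5]. We include a proof of Lemma 5 because we need the normalization and the uniformity in $d$. Fluctuations of size $n^{1/4}$ with a factor $\sqrt{|\mathcal N|}$, for centered functionals of a null recurrent chain, go back to Dobrushin [9].

Call $I\subset\{1,\dots,n\}$ *predictable* if $\{k\in I\}\in\sigma(\zeta_1,\dots,\zeta_{k-1})$ for each $k$. Sets defined by a condition on $R_k$ are predictable. Put
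$$
\Psi(m,b)=\sqrt{mb\log(e/b)}+\log(e/b).
$$

**Lemma 6.** *Let $\mathcal F$ be a class of differences $h-h'$, where $h$ and $h'$ belong to two totally ordered families of $[0,1]$-valued functions of a stack. Suppose that $\mathbb E[f^2]\le b\le1$ for all $f\in\mathcal F$. For predictable $I$, the variable $\Sigma_I=\sup_{f\in\mathcal F}|\sum_{k\in I}(f(\zeta_k)-\mathbb Ef)|$ satisfies, with an absolute constant $C$,*
$$
\mathbb E\Sigma_I\le C\Psi(\mathbb E|I|,b),\qquad (\mathbb E\Sigma_I^2)^{1/2}\le C\Psi(n,b).
$$

Here the supremum is assumed to reduce to a countable one. In all our applications it does, by right continuity.

## 4 Estimation of the cumulative distribution functions

For $j\ge0$, define
$$
M_j=8^{2^j-1},\qquad I_j=\{k\le n:R_k\ge M_j\},\qquad N_j=|I_j|,\qquad Y_{k,j}=\frac1{M_j}\sum_{m\le M_j}\varepsilon_{k,m}.
$$
The frequency $Y_{k,j}$ is observed when $k\in I_j$. Selecting sites through the predictable variable $R_k$ is the idea of [8]. Let $j_n=\lfloor\frac12\log_2n\rfloor$ and $J=\max\{j\le j_n:N_j\ge n/2\}$. The estimator of Theorem 3 is
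$$
\widetilde F_n(u)=\frac1{N_J}\sum_{k\in I_J}\mathbf 1\{Y_{k,J}\le u\}.
$$
Lemma 4 gives $\mathbb E[n-N_j]\le C2^jv_n$ and, when $d=0$,
$$
\mathbb P(J\le j)\le Ce^{-cn4^{-j}},\qquad 0\le j\le j_n. \tag{2}
$$
For $j=j_n$ this is trivial, since $n4^{-j_n}<4$.

Suppose that $F$ has modulus $w$, and put
$$
b_j=1\wedge4w(M_j^{-1/3}),\qquad D_{k,j}(u)=\mathbf 1\{Y_{k,j}\le u\}-\mathbf 1\{Y_{k,j-1}\le u\}.
$$
Let $\delta=M_j^{-1/3}$. If $\mathbf 1\{Y_{k,j}\le u\}\ne\mathbf 1\{\xi_k\le u\}$, then $|\xi_k-u|\le\delta/2$ or $|Y_{k,j}-\xi_k|>\delta/2$. By Chebyshev's inequality, this has probability at most $w(\delta)+\delta\le2w(\delta)$. Hence, for all $u$,
$$
\mathbb P\big(\mathbf 1\{Y_{k,j}\le u\}\ne\mathbf 1\{\xi_k\le u\}\big)\le b_j,\qquad \mathbb E[D_{k,j}(u)^2]\le b_{j-1}. \tag{3}
$$

The estimator $\widetilde F_n$ may discard half of the sites. To approximate $F_n$ we use all of them, each at the precision available. For $i\le m$, we estimate $Q_i=\sum_{k\in I_i}\mathbf 1\{\xi_k\le\cdot\}$ by
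$$
\widehat Q_{i,m}=\sum_{k\in I_i}\mathbf 1\{Y_{k,i}\le\cdot\}+\sum_{j=i+1}^m\frac{N_i}{N_j}\sum_{k\in I_j}D_{k,j},
$$
omitting the terms with $N_j=0$. This telescoping is borrowed from multilevel Monte Carlo [11].

**Lemma 7.** *There is a sequence $a_i\to0$, depending only on $s$, such that for $\nu\in\mathcal R(w_s)$, $n\ge3$ and $i\le j_n$,*
$$
\mathbb E\|Q_i-\widehat Q_{i,i\vee J}\|\le C\big(a_in^{1/4}+n^{1-s/2}+\log^2n\big),\qquad C=C(A,s,L).
$$

To reach the optimal constant, we treat the least visited sites by empirical Bayes, as is usual when estimating sums of latent variables [20]. For $n\ge3$, let $i_n=\max\{i:M_i\le\log n\}$ and $t_n=\lceil n^{1/8}\rceil$. Define
$$
p_{r,l}(a)=\binom{r+l-1}{l}a^r(1-a)^l\quad(l<t_n),\qquad p_{r,t_n}=1-\sum_{l<t_n}p_{r,l}.
$$
This is the law of $Z_k\wedge t_n$ given $R_k=r$ and $\xi_k=a$. For a probability $\nu'$ on $[0,1]$, put
$$
P^{\nu'}_{r,l}(u)=\int_{[0,u]}p_{r,l}\,\mathrm d\nu'\Big/\int p_{r,l}\,\mathrm d\nu',\qquad\text{with }0/0=0.
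$$
Let $\tilde\nu$ be the law with c.d.f. $\widetilde F_n$. The estimator of Theorem 1 is
$$
\widehat G_n=\frac1n\Big(\widehat Q_{i_n,i_n\vee J}+\sum_{k\notin I_{i_n}}P^{\tilde\nu}_{R_k,Z_k\wedge t_n}\Big),
$$
where complements are taken in $\{1,\dots,n\}$. It is close to $\overline F_n=\mathbb E[F_n\mid\mathcal S]$, which depends on $\nu$.

**Lemma 8.** *Uniformly over $\nu\in\mathcal R(w_s)$,*
$$
n\,\mathbb E\|F_n-\overline F_n\|\le C(n^{1/4}+n^{1-s/2}),\qquad n\,\mathbb E\|\widehat G_n-\overline F_n\|\le o(n^{1/4})+Cn^{1-s/2}.
$$

## 5 Proofs

The constants $c,C$ may change from line to line. They depend only on $A$, and on $s,L,\gamma$ when these appear in the statement being proved.

### 5.1 Proof of Lemma 4

Let $X_0=0$ and $X_k=(X_{k-1}+\eta_k)^+$. Then
$$
X_k\le\log W_k\le X_k+\log(k+1). \tag{4}
$$
Moreover, $X_n$ has the law of $\max_{0\le l\le n}(\eta_1+\dots+\eta_l)$. Doob's inequality gives $\mathbb EX_n\le2\sigma\sqrt n$.

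Let $\varphi(0)=0$, with $\varphi'$ equal to $0$ on $(-\infty,-H]$, equal to $1$ on $[2H,\infty)$, and affine in between. Since $\varphi$ is non-decreasing and convex,
$$
\varphi(X_k)-\varphi(X_{k-1})\ge\varphi'(X_{k-1})\eta_k+\frac{\eta_k^2\wedge1}{6H}\mathbf 1\{X_{k-1}\le H\}.
$$
By Cauchy–Schwarz, $(\mathbb E\eta_1^2)^2\le\mathbb E[\eta_1^2\wedge1]\,\mathbb E[\eta_1^2+\eta_1^4]$, so $\mathbb E[\eta_1^2\wedge1]\ge c$. Taking expectations, summing, and using $\varphi(X_n)\le X_n$, we get
$$
\sum_{k<n}\mathbb P(X_k\le H)\le CHv_n.
$$
By (1) and (4),
$$
\mathbb P(R_{k+1}<e^H)\le\mathbb E[1\wedge e^{H-X_k}]=\int_0^\infty e^{-y}\,\mathbb P(X_k\le H+y)\,\mathrm dy.
$$
The first claim follows.

Now let $d=0$. Restart the chain every $B=\lceil C_1H^2\rceil$ steps. For large $C_1$, the expected proportion of indices with $R_k<e^H$ in a block is at most $1/8$. If $B>n$, the second claim is trivial. Otherwise $q=\lceil n/B\rceil$ satisfies $qB\le2n$, so $\Lambda(H)>n/2$ forces the average of the first $q$ proportions to exceed $1/4$. By Hoeffding's inequality, this has probability at most $e^{-q/32}$. ∎

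### 5.2 Proof of Lemma 5

(i) The variable $a=\xi_{k+1}$ is independent of $Z_k$. By (1),
$$
\mathbb E\Big[\sum_{l>Z_k}\frac{a^l}l\,\Big|\,\xi\Big]=\sum_{l\ge1}\frac{a^l}l\Big(1-\big(1-\tfrac1{W_k}\big)^l\Big)=\log\Big(1+\frac{a}{(1-a)W_k}\Big).
$$
The right side equals $\log W_{k+1}-\log W_k-\eta_{k+1}$. Taking expectations and summing proves the identity.

Next, $\mathbb E[\omega_0^l]\le\mathbb E[e^{-l(1-\omega_0)}]\le l^{-1/A}\,\mathbb E[(1-\omega_0)^{-1/A}]\le2Al^{-1/A}$. In particular $g\le C$. By Lemma 4, the second sum in (i) is at most
$$
\sum_{l>r}2Al^{-1-1/A}\,\mathbb E\Lambda(1+\log l)\le Cv_n\sum_{l>r}l^{-1-1/A}(1+\log l)=:e_rv_n.
$$

(ii) By (4), Donsker's theorem and uniform integrability, $\mathbb E\log W_n\sim\sigma\sqrt{2n/\pi}$. Write $U_n(i)=\sum_{k<n}\mathbb P(Z_k=i)$. By (i), all limit points of $n^{-1/2}\sum_{i<r}g(i)U_n(i)$ lie in
$$
\big[\sigma\sqrt{2/\pi}-e_r,\ \sigma\sqrt{2/\pi}\big].
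$$
For large $r$ the left endpoint is positive. The chain, which is irreducible, is therefore recurrent.

Let $\mu$ be its invariant measure, unique up to a factor. Doeblin's ratio limit theorem gives $U_n(i)/U_n(0)\to\mu(i)/\mu(0)$. So the limit points of
$$
\frac{U_n(0)}{\mu(0)\sqrt n}\sum_{i<r}\mu(i)g(i)
$$
lie in the same interval. One large $r$ shows that $\liminf U_n(0)/\sqrt n>0$. Letting $r\to\infty$ then gives $\sum\mu(i)g(i)<\infty$ and the stated equivalent of $U_n(i)$.

Finally, when $U_n(0)\sim c\sqrt n$, the Darling–Kac theorem [7] says that the number of visits to $0$ before time $n$, divided by $U_n(0)$, converges in law to $\sqrt{\pi/2}\,|\mathcal N|$. ∎

### 5.3 Proof of Lemma 6

In a totally ordered family of $[0,1]$-valued functions, $\int(h_1-h_2)^2\mathrm dQ\le|\int h_1\mathrm dQ-\int h_2\mathrm dQ|$ for any probability $Q$. The $L^2(Q)$ covering numbers of $\mathcal F$ are thus at most $(C/\epsilon)^4$ for $\epsilon\le1$.

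For classes bounded by $1$ with such covering numbers, [4, Corollary 5.1] gives $\mathbb E\Sigma_{\{1,\dots,m\}}\le C\Psi(m,b)$. Since the summands are bounded, the Hoffmann-Jørgensen inequality [19, Appendix A.1] bounds the $L^2$ norm by $C(\mathbb E\Sigma_{\{1,\dots,m\}}+1)$. With Doob's inequality,
$$
\Big(\mathbb E\max_{l\le m}\Sigma^2_{\{1,\dots,l\}}\Big)^{1/2}\le C\Psi(m,b). \tag{5}
$$

List $I\cup\{n+1,n+2,\dots\}$ as $\tau_1<\tau_2<\cdots$. By predictability, the stacks $\zeta_{\tau_i}$ are i.i.d. with the original law, and $\{|I|\ge i\}=\{\tau_i\le n\}$ is independent of $(\zeta_{\tau_l})_{l\ge i}$. The second bound is (5) for this sequence, with $m=n$.

For the first bound, cut the sequence into blocks of length $m=\lfloor\mathbb E|I|\rfloor+1$. Each block is independent of the event that it is reached. Hence
$$
\mathbb E\Sigma_I\le C\Psi(m,b)\sum_{q\ge0}\mathbb P(|I|>qm)\le2C\Psi(m,b)\le4C\Psi(\mathbb E|I|,b).\qquad∎
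$$

### 5.4 Proof of the upper bound in Theorem 3

For fixed $j$, list the stacks of $I_j$ as in Section 5.3. We apply to this i.i.d. sequence the Dvoretzky–Kiefer–Wolfowitz inequality [15], which bounds by $2e^{-2m\epsilon^2}$ the probability that an empirical c.d.f. of size $m$ errs by more than $\epsilon$. With Etemadi's maximal inequality, this gives
$$
\mathbb P\Big(\Big\|\sum_{k\in I_j}\big(\mathbf 1\{Y_{k,j}\le\cdot\}-\mathbb P(Y_{1,j}\le\cdot)\big)\Big\|>3x\Big)\le6e^{-2x^2/n}. \tag{6}
$$
Let $j(z)$ be the largest integer with $2^{j(z)}\le c_0\sqrt{n/z}$, where $c_0\le1$ is small. If $j(z)<0$, then $\sqrt{z/n}>c_0$ and the bound is trivial. Otherwise (2) gives $\mathbb P(J\le j(z))\le e^{-z}/2$.

There are at most $Cz$ integers between $j(z)$ and $j_n$. Apply (6) to each of them with $x=C\sqrt{nz}$. By (3) and $N_J\ge n/2$, with probability at least $1-e^{-z}$,
$$
\|\widetilde F_n-F\|\le C\sqrt{z/n}+b_{j(z)}.
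$$
Finally, $M_j^{-1/3}=2\cdot2^{-2^j}$ and $w(2\delta)\le2w(\delta)$, so $b_{j(z)}\le1\wedge8w(e^{-c\sqrt{n/z}})$. ∎

### 5.5 Proof of Lemma 7

Put $\overline D_{k,j}=D_{k,j}-\mathbb ED_{k,j}$. If $N_m\ge1$ or $m=i$, then
$$
Q_i-\widehat Q_{i,m}=\sum_{j=i+1}^m\Delta_{i,j}+\Xi_{i,m}, \tag{7}
$$
where
$$
\Delta_{i,j}=\sum_{k\in I_i\setminus I_j}\overline D_{k,j}-\frac{N_i-N_j}{N_j}\sum_{k\in I_j}\overline D_{k,j},\qquad \Xi_{i,m}=\sum_{k\in I_i}\big(\mathbf 1\{\xi_k\le\cdot\}-\mathbf 1\{Y_{k,m}\le\cdot\}\big).
$$
Indeed, the two centering terms in $\Delta_{i,j}$ cancel.

We bound these terms using (3) and Lemma 6. For the first sum in $\Delta_{i,j}$, use $\mathbb E|I_i\setminus I_j|\le C2^jv_n$. For the second, use Cauchy–Schwarz and $\mathbb E[(N_i-N_j)^2]\le n\,\mathbb E[n-N_j]$. For any $\theta\in(0,1]$, we obtain
$$
\mathbb E\big[\|\Delta_{i,j}\|\mathbf 1\{N_j\ge\theta n\}\big]\le C\theta^{-1}\Psi(2^jv_n,b_{j-1}). \tag{8}
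$$
Similarly,
$$
(\mathbb E\|\Xi_{i,m}\|^2)^{1/2}\le nb_m+C\Psi(n,b_m)\le C\big(nb_m+\log(e/b_m)\big). \tag{9}
$$
So far we have not used $d=0$ or the form of $w$.

For $\nu\in\mathcal R(w_s)$, we have $v_n=\sqrt n$ and $b_j\asymp2^{-js}$. Take $m=i\vee J$ in (7). Every level $j$ in the sum has $N_j\ge n/2$, so the terms $\Delta_{i,j}$ contribute at most
$$
C\sum_{j=i+1}^{j_n}\Big(n^{1/4}\sqrt{j2^{j(1-s)}}+j\Big).
$$
If $s>1$, set $a_i=\sum_{j>i}\sqrt{j2^{j(1-s)}}$. If $s\le1$, the display is at most $Cn^{1/2-s/4}\log^{3/2}n\le Cn^{1-s/2}$, and we set $a_i=0$.

By (2), (9) and Cauchy–Schwarz,
$$
\mathbb E\|\Xi_{i,i\vee J}\|\le C\sum_{m\le j_n}e^{-cn4^{-m}}\big(n2^{-ms}+\log n\big)\le C\big(n^{1-s/2}+\log n\big).\qquad∎
$$

### 5.6 Proof of Lemma 8

For a random function $X$ and an $\mathcal S$-measurable $G$, Jensen's inequality gives
$$
\mathbb E\big\|X-\mathbb E[X\mid\mathcal S]\big\|\le2\,\mathbb E\|X-G\|, \tag{10}
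$$
and the same holds for seminorms. Since $Q_0=nF_n$, the first claim follows from Lemma 7.

Put $\chi_k=\mathbf 1\{\xi_k\le\cdot\}-\Pi_{R_k,Z_k}$, so that $n(F_n-\overline F_n)=\sum_{k\le n}\chi_k$. Write
$$
n(F_n-\widehat G_n)=\sum_{k\notin I_{i_n},\,Z_k<t_n}\chi_k+E_1+E_2+E_3,
$$
where $E_1=Q_{i_n}-\widehat Q_{i_n,i_n\vee J}$ and
$$
E_2=\sum_{k\notin I_{i_n},\,Z_k\ge t_n}\big(\mathbf 1\{\xi_k\le\cdot\}-P^\nu_{R_k,t_n}\big),\qquad E_3=\sum_{k\notin I_{i_n}}\big(P^\nu_{R_k,Z_k\wedge t_n}-P^{\tilde\nu}_{R_k,Z_k\wedge t_n}\big).
$$
The first sum is centered given $\mathcal S$. Hence
$$
n\,\mathbb E\|\overline F_n-\widehat G_n\|\le\mathbb E\big[\|E_1\|+\|E_2\|+\|E_3\|\big].
$$
Lemma 7 gives the required bound for $E_1$, because $i_n\to\infty$ and $i_n\le j_n$. For the other two terms we use $\mathbb E[n-N_{i_n}]\le C\sqrt n\log n$.

*The term $E_2$.* Fix $r<M_{i_n}$, and let $z_r(\zeta)$ be the number of zeros before the $r$-th one in the stack $\zeta$. On the predictable set $\{k\le n:R_k=r\}$, we are summing the centered functions
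$$
\mathbf 1\{z_r\ge t_n\}\big(\mathbf 1\{\xi\le u\}-P^\nu_{r,t_n}(u)\big).
$$
Their second moments are at most
$$
\mathbb P(z_r\ge t_n)\le\mathbb E[1\wedge (r\rho_0/t_n)]\le A(r/t_n)^{1/A}\le Cn^{-1/(9A)}.
$$
Applying Lemma 6 and summing over at most $\log n$ values of $r$ gives $\mathbb E\|E_2\|=o(n^{1/4})$.

*The term $E_3$.* The function $p_{r,l}\mathbf 1_{[0,u]}$ is unimodal with values in $[0,1]$, so it is an average of indicators of intervals. Its integrals under $\nu$ and $\tilde\nu$ therefore differ by at most $2\|\widetilde F_n-F\|$. It follows that
$$
\|P^\nu_{r,l}-P^{\tilde\nu}_{r,l}\|\le4\|\widetilde F_n-F\|\Big/\int p_{r,l}\,\mathrm d\nu.
$$
By Section 5.4 with $z=\log n$, outside an event of probability $1/n$,
$$
\|\widetilde F_n-F\|\le\delta_n:=C(\log n/n)^{(1\wedge s)/2}.
$$
Given $\zeta_1,\dots,\zeta_{k-1}$, the expectation of $1/\int p_{R_k,Z_k\wedge t_n}\mathrm d\nu$ is $t_n+1$. Since $\|E_3\|\le n$,
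$$
\mathbb E\|E_3\|\le1+4\delta_n(t_n+1)\,\mathbb E[n-N_{i_n}]\le1+Cn^{5/8}\delta_n\log n=o\big(n^{1/4}+n^{1-s/2}\big).\qquad∎
$$

### 5.7 Proof of Theorem 2

#### Lower bound

We use the inequality $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}$ three times.

Applied to $\eta_1+\dots+\eta_n+nd$, it gives, with (4), $\mathbb E\log W_n\ge c\sqrt n-nd$. As $\log W_n\ge0$, it follows that $\mathbb E\log W_n+nd\ge cv_n$. By Lemma 5(i) and $g\le C$, there is $r_0=r_0(A)$ with
$$
\mathbb E\,\#\{k\le n:R_k\le r_0\}\ge cv_n.
$$

Applied to $\eta_1+d$, it gives $\mathbb E(\eta_1+d)^+=\mathbb E(\eta_1+d)^-\ge c$. By Cauchy–Schwarz, $\eta_1+d$ takes each sign with probability at least $c$. Define $u$ by $\log((1-u)/u)=-d$. Since $\nu((0,a))\to0$ as $a\to0$, uniformly under $(\mathbf H_A)$, we get for $r\le r_0$
$$
\int_{(0,u]}a^r\nu(\mathrm da)\ge c,\qquad \int_{(u,1)}a^r\nu(\mathrm da)\ge c.
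$$
Thus $K(r-1,0)\ge c$ and $c\le\Pi_{r,0}(u)\le1-c$.

Let $\Lambda_0=\#\{k\le n:R_k\le r_0,\ Z_k=0\}$. Then $\mathbb E\Lambda_0\ge cv_n$. At each index counted by $\Lambda_0$ the chain is in its initial state, so $\mathbb E\Lambda_0^2\le\mathbb E\Lambda_0+2(\mathbb E\Lambda_0)^2$. The Paley–Zygmund inequality gives $\mathbb E\sqrt{\Lambda_0}\ge c\sqrt{v_n}$.

Given $\mathcal S$, $nF_n(u)$ is a sum of independent Bernoulli variables. Its variance $v$ is at least $c\Lambda_0$, and its fourth central moment is at most $3v^2+v$. Its conditional mean absolute deviation is therefore at least $c\sqrt{\Lambda_0}$. By (10), every estimator satisfies $n\,\mathbb E\|G-F_n\|\ge c\sqrt{v_n}$. This proves (i), since $\sqrt{v_n}/n\asymp n^{-3/4}+\sqrt{d/n}$.

#### Upper bound

We may assume that $n$ is large. Let $m$ be the least integer with $M_m^{\gamma/3}\ge n$. Since $M_{j+1}=8M_j^2$, we have $M_m\le8n^{6/\gamma}$. Define $\widehat G_n^\gamma$ as $\widehat Q_{0,m}/n$, clipped to $[0,1]$. We first show that enough sites reach each level $j\le m$.

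Put $\alpha=\gamma/96$. By the Berry–Esseen theorem, there is $B_1=B_1(A,\gamma)$ such that, for $d\le d_0:=1/B_1$,
$$
\mathbb P\big(\eta_1+\dots+\eta_{B_1}\ge\alpha^{-1}\log4\big)\ge1/4.
$$
For $1\le j\le m$, set $q=\lceil\alpha\log_4M_j\rceil$ and $B=qB_1+1\le CM_j^\alpha$. Then $\mathbb P(W_{B-1}\ge M_j)\ge4^{-q}$, and (1) gives $\mathbb P(R_B\ge M_j)\ge M_j^{-\alpha}/(4e)$.

By restarting, $N_j$ dominates a binomial variable with parameters $\lfloor n/B\rfloor$ and $M_j^{-\alpha}/(4e)$. Its mean is at least $2\theta_jn$, where $\theta_j=cM_j^{-\gamma/48}\ge c'n^{-1/8}$. By Chernoff's bound, $N_j\ge\theta_jn$ for all $j\le m$, outside an event of probability at most $C/n$.

Now $b_{j-1}\asymp M_j^{-\gamma/6}$, $\log(e/b_j)\le C2^j$ and $nb_m\le C$. By (7), (8) and (9),
$$
n\,\mathbb E\|\widehat G_n^\gamma-F_n\|\le C\log n+C\sum_{j=1}^m2^jM_j^{\gamma/48}\big(M_j^{-\gamma/12}\sqrt{v_n}+1\big)\le C\sqrt{v_n}+Cn^{1/8}\log n.
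$$
Since $\sqrt{v_n}\ge n^{1/4}$, this proves (ii). ∎

### 5.8 Proof of the lower bound in Theorem 3

Let $\nu_0$ be uniform on $[1/4,3/4]$. Call a law *central* if it is carried by this interval, symmetric about $1/2$ and at least $\nu_0/2$. On this interval $4|\omega_0-1/2|\le|\log\rho_0|\le\log3$, so central laws satisfy $(\mathbf H_A)$ with $d=0$.

**Lemma 9.** *There are absolute constants $p\in(0,1)$ and $B_0$ such that, for any central law, any integer $B\ge B_0$ and $q=\lceil n/B\rceil$,*
$$
\mathbb P\big(T_n\le qe^{4\sqrt B}\big)\ge p^q.
$$

*Proof.* Define the potential by $V(0)=0$ and $V(x)-V(x-1)=\log\rho_x$. Say that block $b$ is good if
$$
\big|V(bB+i)-V(bB)+i/\sqrt B\big|\le\sqrt B/4\qquad\text{for }0\le i\le B.
$$
These events are independent. The increments of $V$ are centered, uniformly bounded and of variance at least $1/6$. By the invariance principle for triangular arrays, a block is therefore good with probability at least an absolute $p_0>0$ when $B$ is large.

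Suppose that blocks $b-1$ and $b$ are good. Then $V(y+B)\le V(y)$ for $(b-1)B\le y<bB$. The walk started at $bB$ hits $(b+1)B$ before $(b-1)B$ with quenched probability
$$
\sum_{y=(b-1)B}^{bB-1}e^{V(y)}\Big/\sum_{y=(b-1)B}^{(b+1)B-1}e^{V(y)}\ge\frac12.
$$
The oscillation of $V$ on this interval is at most $3\sqrt B$. The expected number of visits to $x$ before the exit is at most $(e^{-V(x)}+e^{-V(x-1)})\sum_ye^{V(y)}$, the sum being that in the denominator above. So the expected exit time is at most $8B^2e^{3\sqrt B}$.

For large $B$, the walk thus reaches $(b+1)B$ within $e^{4\sqrt B}$ steps with probability at least $1/4$. Requiring blocks $-1,\dots,q-1$ to be good gives the lower bound $p_0^{q+1}4^{-q}$. ∎

We now prove the lower bound for each of the two terms of $r_n$. Using the larger one gives the theorem. In both cases we use Le Cam's argument. If two targets are at distance at least $2t$, the two probabilities of an error at least $t$ add up to at least the overlap $\sum\min(P_1,P_2)$ of the two laws of the path.

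#### The term $\sqrt{z/n}$

Let $t=\frac12\sqrt{z/n}$. Let $\nu'$ have density $2(1+t)$ on $[3/8,5/8]$ and $2(1-t)$ on the rest of $[1/4,3/4]$. The laws $\nu_0$ and $\nu'$ are central. They belong to $\mathcal R(w)$, because $w(\delta)\ge4\delta$, and their c.d.f.s are at distance $t/4$.

Let $f_0$ and $f'$ be the two densities of $(\omega_x)_{|x|<n}$. Their Kullback divergence is at most $2nt^2\le z$, so $\int f_0\wedge f'\ge e^{-z}/2$ by [18, Lemma 2.6]. Both densities are invariant under $(\omega_x)\mapsto(1-\omega_{-x})$, which reflects the walk. Keeping only the paths that hit $n$ before $-n$, the overlap is at least
$$
\int(f_0\wedge f')(\omega)\,\mathbb P_\omega(T_n<T_{-n})\,\mathrm d\omega=\frac12\int f_0\wedge f'\ge\frac{e^{-z}}4.
$$

#### The term involving $w$

Let $C_2=B_0\vee\log(e/p)$ and $B=\lceil C_2n/z\rceil$, so that $q=\lceil n/B\rceil\le1+z/C_2$. Put
$$
\delta=\tfrac18e^{-4\sqrt B}\ge e^{-C\sqrt{n/z}},\qquad \epsilon=\tfrac12\big(1\wedge w(\delta)\big).
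$$
For $\theta\in\{1,2\}$, define the central law
$$
\nu_\theta=(1-\epsilon)\nu_0+\epsilon\,\mathrm{Unif}\big[\tfrac12-\theta\delta,\tfrac12+\theta\delta\big].
$$
An interval of length $h$ has mass at most $2h+\epsilon(1\wedge h/\delta)\le w(h)$, so $\nu_\theta\in\mathcal R(w)$. The two c.d.f.s differ by $\epsilon/4$ at $1/2+\delta$.

Couple the two environments as follows. Mark each site independently with probability $\epsilon$. At an unmarked site, $\omega^1_x=\omega^2_x$ has law $\nu_0$. At a marked site, $\omega_x^\theta=1/2+\theta\delta u_x$, with $u_x$ uniform on $[-1,1]$.

The transition probabilities are at least $1/4$ and differ by at most $\delta$. For a path of length at most $qe^{4\sqrt B}$, the ratio of its two quenched probabilities is therefore at least $(1-4\delta)^{qe^{4\sqrt B}}\ge e^{-q}$. Let $\mathcal O\in[0,1]$ be the overlap of the two quenched laws of $S_{[0,T_n]}$. By Lemma 9,
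$$
\mathbb E\,\mathcal O\ge(p/e)^q\ge(p/e)\,e^{-z}. \tag{11}
$$
The annealed overlap is at least $\mathbb E\,\mathcal O$. Under one of the two laws, any estimator thus errs by at least $\epsilon/8$ with probability at least $ce^{-z}$.

#### The equivalences

Under (a), $r_n(z,c)=O(\sqrt{z/n})$, and the upper bound gives (b). Integrating (b) gives (c). Under (c), the lower bound with $z=1$ gives $w(e^{-C\sqrt n})=O(n^{-1/2})$, which implies (a) by monotonicity. ∎

### 5.9 Conclusion of the proof of Theorem 1

#### Part (i)

The upper bound is Lemma 8. The lower bound $cn^{-3/4}$ is Theorem 2(i) applied to $\nu_0$. It remains to prove the lower bound $cn^{-s/2}$ for $s<3/2$.

Use the coupling above with $z=1$ and $w=w_s$, so that $\epsilon\ge cn^{-s/2}$. Let $F_n^1$ and $F_n^2$ be the empirical c.d.f.s of the two environments. The variable $n(F_n^1-F_n^2)(1/2+\delta)$ is Binomial$(n,\epsilon/4)$, and $n\epsilon\to\infty$. Hence $\|F_n^1-F_n^2\|\ge\epsilon/8$ with probability tending to one. By the triangle inequality on each path and (11),
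$$
\sum_{\theta=1,2}\mathbb E^{\nu_\theta}\|G-F_n\|\ge\mathbb E\big[\mathcal O\,\|F_n^1-F_n^2\|\big]\ge\frac\epsilon8\big(pe^{-2}-o(1)\big).
$$

#### Part (ii)

Since $s>3/2$, Lemma 8 gives $\mathbb E\|\widehat G_n-\overline F_n\|=o(n^{-3/4})$. It suffices to study
$$
\mathcal X_n=n(F_n-\overline F_n)=\sum_{k\le n}\chi_k.
$$

*Variance.* When $M_j\le R_k<M_{j+1}$, the variable $\mathbf 1\{Y_{k,j}\le u\}$ is observed. It predicts $\mathbf 1\{\xi_k\le u\}$ no better than the conditional mean does. By (3) and predictability,
$$
\mathbb E[\mathcal X_n(u)^2]=\sum_{k\le n}\mathbb E[\chi_k(u)^2]\le\sum_{j\ge0}b_j\,\mathbb E[n-N_{j+1}]\le C\sqrt n. \tag{12}
$$
The left side equals $\sum_{i,l}U_n(i)K(i,l)\Pi_{i+1,l}(u)(1-\Pi_{i+1,l}(u))$. Lemma 5(ii) and Fatou's lemma give $\Gamma_\nu(u,u)<\infty$. Also $\Gamma_\nu(u,u)>0$ when $0<F(u)<1$.

*Finite-dimensional limits.* Fix a finite set $\mathcal U\subset[0,1]$, and write $\|\cdot\|_{\mathcal U}$ for the maximum of absolute values on $\mathcal U$. Given $\mathcal S$, the $\chi_k$ are independent, bounded and centered, and the law of $\chi_k$ depends only on $(Z_{k-1},Z_k)$.

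By the ratio ergodic theorem for the recurrent chain of these pairs, the conditional covariance of $\mathcal X_n/\sqrt{\ell_n}$ tends almost surely to $\Gamma_\nu$ on $\mathcal U^2$. As $\ell_n\to\infty$, Lindeberg's theorem applies. Almost surely, the conditional law of $\mathcal X_n/\sqrt{\ell_n}$ on $\mathcal U$ converges to that of $\mathbb G_\nu$, together with its second moments. By Lemma 5(ii), $n^{-1/4}\mathcal X_n$ converges in law on $\mathcal U$ to $\sqrt{\sigma|\mathcal N|}\,\mathbb G_\nu$. By (12), the expected norms on $\mathcal U$ converge as well.

*Tightness.* Choose $0=u_0<\dots<u_m=1$ with $F(u_q)-F(u_{q-1})\le\epsilon$. Define the seminorm
$$
\operatorname{osc}(x)=\max_q\sup_{u\in[u_{q-1},u_q]}|x(u)-x(u_{q-1})|\le2\|x\|.
$$
Fix $i$, and apply (10) separately to the sums over $I_i$ and over its complement:
$$
\mathbb E\operatorname{osc}(\mathcal X_n)\le4\,\mathbb E\|Q_i-\widehat Q_{i,i\vee J}\|+2\,\mathbb E\operatorname{osc}\Big(\sum_{k\notin I_i}\big(\mathbf 1\{\xi_k\le\cdot\}-F\big)\Big).
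$$
Lemmas 6 and 7 give
$$
\limsup_nn^{-1/4}\,\mathbb E\operatorname{osc}(\mathcal X_n)\le C\Big(a_i+\sqrt{2^i\epsilon\log(e/\epsilon)}\Big).
$$
This is arbitrarily small if we take first $i$ large and then $\epsilon$ small. By [19, Theorems 1.5.4 and 1.5.6], convergence in law holds for the sup norm. The same bound shows that the limit has continuous paths and that the expected sup norms converge to its finite expected norm. Since $\mathbb G_\nu$ is symmetric, this proves both statements about $\widehat G_n$.

*Optimality of the constant.* Let
$$
\Theta_n=\inf_{y\in\mathbb R^{\mathcal U}}\mathbb E\Big[\big\|\mathcal X_n/\sqrt{\ell_n}-y\big\|_{\mathcal U}\,\Big|\,\mathcal S\Big].
$$
The conditional convergence above holds in Wasserstein distance, because the second moments converge. The functions $\|\cdot-y\|_{\mathcal U}$ are $1$-Lipschitz. So, almost surely,
$$
\Theta_n\to\inf_y\mathbb E\|\mathbb G_\nu-y\|_{\mathcal U}=\mathbb E\|\mathbb G_\nu\|_{\mathcal U},
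$$
where the equality follows from symmetry and convexity.

Every estimator satisfies $n^{3/4}\,\mathbb E\|G-F_n\|\ge\mathbb E[(\ell_n/\sqrt n)^{1/2}\Theta_n]$. By Slutsky's lemma and Fatou's lemma,
$$
\liminf_nn^{3/4}\inf_G\mathbb E\|G-F_n\|\ge\mathbb E\sqrt{\sigma|\mathcal N|}\ \mathbb E\|\mathbb G_\nu\|_{\mathcal U}.
$$
Letting $\mathcal U$ increase to a dense set completes the proof. ∎

## References

[1] O. Adelman and N. Enriquez. Random walks in random environment: what a single trajectory tells. *Israel J. Math.* 142 (2004).

[2] P. Andreoletti. Sinai's walk: a statistical aspect. arXiv:math/0612209.

[3] P. Andreoletti and R. Diel. The heavy range of randomly biased walks on trees. *Stochastic Process. Appl.* 130 (2020).

[4] V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42 (2014).

[5] F. Comets, M. Falconnet, O. Loukianov, D. Loukianova and C. Matias. Maximum likelihood estimator consistency for ballistic random walk in a parametric random environment. arXiv:1210.6328.

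[6] F. Comets, M. Falconnet, O. Loukianov and D. Loukianova. Maximum likelihood estimator consistency for recurrent random walk in a parametric random environment with finite support. arXiv:1404.2551.

[7] D. A. Darling and M. Kac. On occupation times for Markoff processes. *Trans. Amer. Math. Soc.* 84 (1957).

[8] R. Diel and M. Lerasle. Non parametric estimation for random walks in random environment. *Stochastic Process. Appl.* 128 (2018). arXiv:1606.03848.

[9] R. L. Dobrushin. Two limit theorems for the simplest random walk on a line. *Uspekhi Mat. Nauk* 10 (1955).

[10] E. Dyakonova, D. Li, V. Vatutin and M. Zhang. Branching processes in random environment with immigration stopped at zero. arXiv:1905.03535.

[11] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.* 56 (2008).

[12] A. Havet, M. Lerasle and É. Moulines. Density estimation for RWRE. arXiv:1806.05839.

[13] H. Kesten, M. V. Kozlov and F. Spitzer. A limit law for random walk in a random environment. *Compositio Math.* 30 (1975).

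[14] M. V. Kozlov. On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. *Theory Probab. Appl.* 21 (1976).

[15] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18 (1990).

[16] Ya. G. Sinai. The limiting behavior of a one-dimensional random walk in a random medium. *Theory Probab. Appl.* 27 (1982).

[17] F. Solomon. Random walks in a random environment. *Ann. Probab.* 3 (1975).

[18] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[19] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

[20] C.-H. Zhang. Estimation of sums of random variables: examples and information bounds. *Ann. Statist.* 33 (2005).
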